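\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{Theorem}{Theorem}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\CN}{\mathrm{CN}}
\newcommand{\RR}{\mathbb{R}}

\title{Heckman selection-contaminated normal model:\\ a short proof of identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Heckman selection model corrects for outcomes that are missing not at random, and its contaminated normal version also accommodates atypical observations. Lim, Ordo\~nez, Punzo and Lachos obtain the identifiability of this version by checking three tail conditions and invoking general theorems of Miao, Ding and Geng. This paper gives a direct proof whose only analytic input is the asymptotic formula for the Mills ratio. The two tails of the observed density, used together, determine its inflated component exactly. Subtraction gives the other component, and the fact that the mixing weights sum to one gives the selection index. No exclusion restriction is needed, and all values of the correlation, including zero, are treated at once. The three tail conditions are also verified in a few lines, after correcting a sign in one of them.
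\end{abstract}

\noindent\textbf{Keywords:} Heckman selection model $\cdot$ Identifiability $\cdot$ Mills ratio $\cdot$ Multivariate contaminated normal

\section{Introduction}

Sample selection arises when the chance of recording an outcome depends on unobserved factors that also affect the outcome. \citet{heckman1974,heckman1979} described it by two regression equations with bivariate normal errors (SLn model). To allow heavier tails, \citet{marchenko2012} used Student's $t$ errors. More recently, \citet{lim2024} used the contaminated normal (CN) distribution of \citet{tukey1960}, obtaining the SLcn model. Their Theorem~1 states that three tail conditions hold for this model and that the model is identifiable.

The closest earlier work is \citet{miao2016}, where the three conditions originate. Theorems~4 and~6 of that paper identify normal mixtures with nonignorable missing data when the response probability has a known link function satisfying the first two conditions. \citet{lim2024} reduce the conditions for the CN distribution to those for the normal distribution and then cite these theorems. Some care is needed in the last step, because the CN distribution function contains unknown parameters. The shortest route in the existing literature that we know of is to apply Theorem~6 of \citet{miao2016} with the probit link and the mechanism of their Example~10. Either way, the identification itself is left to the general theorem, whose hypotheses include control of the \emph{difference} between two nearly equal response probabilities (Condition~2 below).

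In this article, we prove identifiability without the general theorem and without the three conditions. The key observation is that the same component dominates \emph{both} tails of the observed density, and that the two tails together determine this component as a function on the whole line. It can therefore be cancelled exactly, and no remainder has to be estimated. The argument consists of one comparison of quadratic polynomials and three short steps.

The contribution is this proof for the SLcn model; the theorem of \citet{miao2016} remains more general. Removing mixture components in order of tail dominance is the method of \citet{teicher1963}, which \citet{sportisse2021} have also applied to data missing not at random. The unequal tails of the extended skew-normal distribution are well known \citep[see, e.g.,][]{beranger2019}. Tail behaviour is central in \citet{miao2016} as well. We have not consulted their supplementary proofs, and individual steps below may have counterparts there.

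Section~\ref{sec:back} fixes the notation and states the one auxiliary result. Section~\ref{sec:SLn} recalls the classical model. Section~\ref{sec:SLcn} presents the SLcn model and the theorem, and Section~\ref{sec:conc} concludes. The proofs are in Appendix~A.

\section{Background}
\label{sec:back}

We write $\phi(\cdot\mid\mu,v)$ for the density of the normal distribution $\N(\mu,v)$ with mean $\mu$ and variance $v$. The standard normal density and distribution function are $\phi$ and $\Phi$. The notation $f_1\simeq f_2$ means that $f_1/f_2\to1$. One application of l'H\^opital's rule gives the classical formula for the Mills ratio,
\begin{equation}\label{mills}
\Phi(-t)\simeq\phi(t)/t,\qquad t\to+\infty.
\end{equation}

\subsection{The contaminated normal distribution}

Let $\nu_1,\nu_2\in(0,1)$, and let $U$ equal $\nu_2$ with probability $\nu_1$ and $1$ otherwise. If $\Z\sim\N_2(\bzero,\bSigma)$ is independent of $U$, the law of $U^{-1/2}\Z$ is denoted by $\CN_2(\bzero,\bSigma,\nu_1,\nu_2)$. A coordinate with unit scale has distribution function
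\begin{equation}\label{F}
F(z)=\nu_1\Phi(\sqrt{\nu_2}\,z)+(1-\nu_1)\Phi(z).
\end{equation}

\subsection{The extended skew-normal distribution}

The positive multiples of univariate extended skew-normal densities are the functions
\begin{equation}\label{kernel}
k(y)=c\,\phi(y\mid\mu,v)\,\Phi(a+by),\qquad c,v>0,\quad \mu,a,b\in\RR.
\end{equation}
The next proposition says that such a function is determined by its two tails.

\begin{proposition}\label{prop}
Let $k$ and $\tilde k$ have the form \eqref{kernel}, with parameters $(c,\mu,v,a,b)$ and $(\tilde c,\tilde\mu,\tilde v,\tilde a,\tilde b)$. If $k(y)\simeq\tilde k(y)$ as $|y|\to\infty$, then $k=\tilde k$ on $\RR$ and $(\mu,v,b)=(\tilde\mu,\tilde v,\tilde b)$.
\end{proposition}
\begin{proof}
See Appendix A.
\end{proof}

\section{Classical Heckman sample selection model}
\label{sec:SLn}

For independent units $i\in\{1,\ldots,n\}$ with known covariates $\x_i\in\RR^p$ and $\w_i\in\RR^q$, the outcome and selection equations are
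\begin{equation}\label{model}
Y_{1i}=\x_i^\top\bbeta+\epsilon_{1i},\qquad Y_{2i}=\w_i^\top\bgamma+\epsilon_{2i}.
\end{equation}
The indicator $C_i=I_{\{Y_{2i}>0\}}$ is always recorded, while $Y_{1i}$ is recorded only if $C_i=1$. The SLn model takes $(\epsilon_{1i},\epsilon_{2i})^\top\sim\N_2(\bzero,\bSigma)$, where
\begin{equation}\label{Sigma}
\bSigma=\begin{pmatrix}\sigma^2&\rho\sigma\\ \rho\sigma&1\end{pmatrix},\qquad \sigma>0,\quad -1<\rho<1.
\end{equation}

\section{The Heckman selection-contaminated normal model}
\label{sec:SLcn}

The SLcn model keeps \eqref{model} and \eqref{Sigma} and takes $(\epsilon_{1i},\epsilon_{2i})^\top\sim\CN_2(\bzero,\bSigma,\nu_1,\nu_2)$. Every entry of $\btheta=(\bbeta^\top,\bgamma^\top,\sigma^2,\rho,\nu_1,\nu_2)^\top$ is unknown.

\subsection{The likelihood function}

Fix a unit, drop its index, and put
$$
m=\x^\top\bbeta,\qquad g=\w^\top\bgamma,\qquad \Delta(y)=\frac{g+\rho(y-m)/\sigma}{\sqrt{1-\rho^2}}.
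$$
Given $U=u$, we have $Y_1\sim\N(m,\sigma^2/u)$ and $Y_2\sim\N(g,1/u)$. Given also $Y_1=y$, the variable $Y_2$ is normal with mean $g+\rho(y-m)/\sigma$ and variance $(1-\rho^2)/u$, so it is positive with probability $\Phi(\sqrt u\,\Delta(y))$. Hence $P(Y_1\in dy,\,C=1)=h(y)\,dy$, where $h=h_1+h_2$ and
\begin{equation}\label{h}
h_1(y)=\nu_1\,\phi(y\mid m,\sigma^2/\nu_2)\,\Phi\bigl(\sqrt{\nu_2}\,\Delta(y)\bigr),\qquad
h_2(y)=(1-\nu_1)\,\phi(y\mid m,\sigma^2)\,\Phi\bigl(\Delta(y)\bigr).
\end{equation}
Both terms have the form \eqref{kernel}. Their integrals are $P(U=\nu_2,\,Y_2>0)$ and $P(U=1,\,Y_2>0)$, that is,
\begin{equation}\label{mass}
\int_\RR h_1=\nu_1\Phi(\sqrt{\nu_2}\,g),\qquad \int_\RR h_2=(1-\nu_1)\Phi(g).
\end{equation}
The unit contributes $h(Y_1)$ to the likelihood if $C=1$, and $1-\int_\RR h$ if $C=0$.

\subsection{Identifiability of the SLcn model}

We now state Theorem~1 of \citet{lim2024}, with the meaning of identifiability made explicit.

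\begin{Theorem}\label{thm}
{\rm (i)} The function $F$ in \eqref{F} satisfies the three conditions of \citet{miao2016}:
\begin{description}
\item[\textit{Condition 1.}] For every $\delta>0$, the limit of $F(z)/e^{\delta z}$ as $z\to-\infty$ is $0$ or $+\infty$.
\item[\textit{Condition 2.}] For all $\theta_0\in\RR$, $\theta_1>0$ and $\delta_1,\delta_2\geq0$ with $\delta_1+\delta_2\neq0$,
$$
\lim_{z\to+\infty}\frac{F(\theta_0+\theta_1z)-F(z)}{e^{-\delta_1z^2-\delta_2z}}\quad\text{is zero or infinite.}
$$
\item[\textit{Condition 3.}] For all $\theta_0\in\RR$, $\theta_1>0$ and $M>0$, the limits
$$
\lim_{z\to+\infty}z^M\{F(\theta_0+\theta_1z)-F(z)\}\quad\text{and}\quad\lim_{z\to-\infty}z^M\{1-F(\theta_0+\theta_1z)/F(z)\}
$$
are not both finite and positive.
\end{description}
{\rm (ii)} The SLcn model is identifiable. Precisely, the law of the observed data of any one unit determines $(\x_i^\top\bbeta,\w_i^\top\bgamma,\sigma^2,\rho,\nu_1,\nu_2)$. Hence the law of the observed sample determines $\btheta$ whenever the $\x_i$ span $\RR^p$ and the $\w_i$ span $\RR^q$.
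\end{Theorem}
\begin{proof}
See Appendix A.
\end{proof}

Two points of wording differ from \citet{lim2024}. First, the rank requirement is implicit there. It is necessary, since $\bbeta$ and $\bgamma$ enter only through $\x_i^\top\bbeta$ and $\w_i^\top\bgamma$. It allows $\x_i=\w_i$, and even a model with intercepts only.

Second, Condition~2 is printed there with the alternatives $0$ and $+\infty$, whereas \citet{miao2016} write an unsigned $\infty$. The value $-\infty$ must be allowed: by \eqref{tail} below, it is the limit when $(\theta_0,\theta_1,\delta_1,\delta_2)=(0,\tfrac12,1,0)$. Whenever the numerator is eventually nonnegative, Theorem~\ref{thm} gives $0$ or $+\infty$ as printed.

\section{Conclusions}
\label{sec:conc}

The identifiability of the SLcn model follows from three facts: the inflated component dominates both tails, an extended skew-normal term is determined by its tails, and the mixing weights sum to one. The three tail conditions play no part in the argument.

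The proof also applies when $U$ takes an unknown number $K\geq1$ of unknown values $0<u_1<\cdots<u_K=1$, each with positive probability. By Step~1 of Appendix~A, each term of $h$ is negligible relative to the preceding one. Step~2 then removes the terms one at a time, and two competing sums run out together because all terms are positive. In Step~3, a smaller selection index would make every weight larger. Thus $K$ is identified along with the other parameters. In particular, an SLcn model never has the same observed law as an SLn model, which is the case $K=1$.

\section*{Appendix A}

\noindent{\bf Proof of Proposition \ref{prop}.}
By \eqref{mills}, $-2\ln\Phi(t)=t^2+o(|t|)$ as $t\to-\infty$, while $\ln\Phi(t)$ stays bounded when $t$ is bounded below. Therefore $-2\ln k(y)=Q_\pm(y)+o(|y|)$ as $y\to\pm\infty$, where
$$
Q_\pm(y)=\frac{y^2-2\mu y}{v}+I_{\{\pm b<0\}}\,(b^2y^2+2aby).
$$
Define $\tilde Q_\pm$ likewise. Since $k\simeq\tilde k$, the polynomial $Q_\pm-\tilde Q_\pm$ is $o(|y|)$ as $y\to\pm\infty$. It has no constant term, so it vanishes. For every $b$, including $b=0$,
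$$
Q_-(y)-Q_+(y)=b|b|\,y^2+2a|b|\,y.
$$
Comparing coefficients gives $b=\tilde b$ and $ab=\tilde ab$. Then $Q_+=\tilde Q_+$ gives $v=\tilde v$ and $\mu=\tilde\mu$. Finally, since $a=\tilde a$ or $b=0$, the ratio
$$
\frac{k(y)}{\tilde k(y)}=\frac{c\,\Phi(a+by)}{\tilde c\,\Phi(\tilde a+by)}
$$
is constant. It tends to $1$, so it equals $1$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm}(i).}
Let $T(z)=1-F(z)=F(-z)$. By \eqref{mills} and $\nu_2<1$,
\begin{equation}\label{tail}
T(z)\simeq\frac{\nu_1}{\sqrt{2\pi\nu_2}}\;z^{-1}e^{-\nu_2z^2/2},\qquad z\to+\infty.
\end{equation}
Put $D(z)=F(\theta_0+\theta_1z)-F(z)=T(z)-T(\theta_0+\theta_1z)$. By \eqref{tail}, the limit in Condition~1 and the first limit in Condition~3 are both $0$. This proves these two conditions.

In Condition~2, $D=0$ if $(\theta_0,\theta_1)=(0,1)$. Otherwise $(\theta_0+\theta_1z)^2-z^2$ is a nonconstant polynomial, so by \eqref{tail} one of $T(z)$ and $T(\theta_0+\theta_1z)$ is negligible relative to the other. Hence
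$$
D(z)\,e^{\delta_1z^2+\delta_2z}\simeq A\,z^{-1}e^{R(z)},\qquad z\to+\infty,
$$
for some constant $A\neq0$ and some polynomial $R$. If $R(z)\to+\infty$, the limit is infinite, with the sign of $A$. If not, $R$ is bounded above on $[0,\infty)$ and the limit is $0$. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{thm}(ii).}
Suppose that $\btheta$ and $\tilde\btheta$ give the same law to the observed data of a unit. The functions in \eqref{h} are continuous, so $h_1+h_2=\tilde h_1+\tilde h_2$ on all of $\RR$.

\medskip
\noindent{\it Step 1: the inflated component dominates both tails.}
We have $\Phi(t)\leq2\Phi(\sqrt{\nu_2}\,t)$ for every $t$. Indeed, $t\leq\sqrt{\nu_2}\,t$ when $t\leq0$, and the right side is at least $1$ when $t\geq0$. Consequently,
$$
0<\frac{h_2(y)}{h_1(y)}\leq\frac{2(1-\nu_1)}{\nu_1\sqrt{\nu_2}}\exp\left\{-\frac{(1-\nu_2)(y-m)^2}{2\sigma^2}\right\}\longrightarrow0,\qquad |y|\to\infty.
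$$
The same holds under $\tilde\btheta$, so $h_1\simeq h=\tilde h\simeq\tilde h_1$ as $|y|\to\infty$.

\medskip
\noindent{\it Step 2: exact cancellation.}
Proposition~\ref{prop} gives $h_1=\tilde h_1$ and $\sigma^2/\nu_2=\tilde\sigma^2/\tilde\nu_2$. By subtraction, $h_2=\tilde h_2$. Applying Proposition~\ref{prop} to this pair gives
$$
m=\tilde m,\qquad \sigma^2=\tilde\sigma^2,\qquad \frac{\rho}{\sigma\sqrt{1-\rho^2}}=\frac{\tilde\rho}{\tilde\sigma\sqrt{1-\tilde\rho^2}}.
$$
Thus $\nu_2=\tilde\nu_2$. Also $\rho=\tilde\rho$, because $\rho/\sqrt{1-\rho^2}$ is strictly increasing.

\medskip
\noindent{\it Step 3: the weights sum to one.}
Integrating $h_1=\tilde h_1$ and $h_2=\tilde h_2$ and using \eqref{mass}, we obtain
$$
\nu_1\Phi(\sqrt{\nu_2}\,g)=\tilde\nu_1\Phi(\sqrt{\nu_2}\,\tilde g),\qquad (1-\nu_1)\Phi(g)=(1-\tilde\nu_1)\Phi(\tilde g).
$$
If $g<\tilde g$, then both $\nu_1>\tilde\nu_1$ and $1-\nu_1>1-\tilde\nu_1$, which is impossible. By symmetry $g=\tilde g$, and then $\nu_1=\tilde\nu_1$.

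\medskip
This proves the assertion for one unit. If the laws of the whole observed sample agree, then $\x_i^\top(\bbeta-\tilde\bbeta)=0$ and $\w_i^\top(\bgamma-\tilde\bgamma)=0$ for every $i$, and the rank requirement gives $\btheta=\tilde\btheta$. \hfill$\square$

\end{document}
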